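# The Cost of Symmetry in Core Interpolative Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core interpolative decomposition (CoreID) approximates a tensor by a Tucker format whose core is a subtensor. It is known to come within a constant factor of the best rank-$r$ Tucker error with a core whose size does not depend on the dimension $n$. We ask whether a symmetric tensor has an equally good *symmetric* CoreID, with one index set and one satellite matrix shared by all $d$ modes. With a real satellite it need not. For even $d\ge4$, if $n\to\infty$ and the core side $k$ satisfies $rn/k^2\to t$, the worst-case ratio of squared errors converges to the $d$-th moment of $t\cdot\mathrm{Poisson}(1/t)$. For every $d\ge2$, $r\ge5$ and large $n$, the core side needed for the ratio $1+\varepsilon$ is $\Theta(d\sqrt{rn/\varepsilon})$, with absolute constants. A simple sampling algorithm attains these bounds, and the obstruction already occurs for fourth moments of Gaussian mixtures. With a complex satellite the dependence on $n$ disappears: $O_d(r^{d-1})$ indices suffice to come arbitrarily close to the best symmetric Tucker approximation.

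## 1 Introduction

Interpolative decompositions build a low-rank approximation out of entries of the data, so that the factors can be interpreted and inherit the structure of the input. For tensors, Zhang, Fornace and Lindsey [1] study the core interpolative decomposition
$$\mathcal T\approx\operatorname{Tucker}(\mathcal T_{J_1,\dots,J_d},X_1,\dots,X_d),$$
in which the core is a subtensor and the satellite matrices $X_i$ are free. They prove error bounds that are independent of the size of the tensor.

Their method processes the modes one after another, and so it does not preserve symmetry. Yet one of their main applications is to moment tensors, which are symmetric. For $\mathcal T=\mathbb E z^{\otimes d}$, a CoreID with a common index set $J$ and a common satellite $X$ is the moment tensor of $Xz_J$. It therefore describes a model of the data in terms of the features in $J$. With different satellites this interpretation is lost.

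This suggests the following problem. For a real symmetric tensor $\mathcal T$ of order $d\ge2$ and dimension $n$, and for $\mathbb F\in\{\mathbb R,\mathbb C\}$, let
$$\text{(symmetric CoreID)}\qquad \operatorname{err}_k^{\mathbb F}(\mathcal T)=\inf_{|J|\le k,\ X\in\mathbb F^{n\times|J|}}\big\|\mathcal T-\operatorname{Tucker}(\mathcal T_{J,\dots,J},X,\dots,X)\big\|.$$
Let $\tau_r(\mathcal T)$ be the error of the best real symmetric Tucker approximation of rank $r$. Define $\rho_d(n,r,k)$ as the least constant such that
$$\operatorname{err}_k^{\mathbb R}(\mathcal T)^2\le\rho_d(n,r,k)\,\tau_r(\mathcal T)^2\qquad\text{for all such }\mathcal T.$$
We ask how large $k$ must be for $\rho_d$ to be bounded, and whether the choice of $\mathbb F$ matters.

### 1.1 Previous Works

We know of no earlier study of $\rho_d$. The related work falls into four groups.

**CoreID with unrelated satellites.** Minster, Saibaba and Kilmer [2] obtain an error factor of order $n^{d/2}$. The adaptive sequential approach of [1] removes the dependence on $n$: with $2r$ indices per mode, the factor is at most $\sqrt2(1+\sqrt2)^{d-1}$ [1, Example 2.4]. See [3] for a survey. The experiments in [1, Section 4.2] include one symmetric method, a matrix ID of the data, which performs poorly on a fourth moment tensor. They do not address whether a better symmetric method exists.

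**Symmetric matrices.** Nyström-type approximations $CMC^\top$ of indefinite matrices are studied in [4, 5]. There the outer factor is sampled or sketched and the middle factor is computed, whereas our outer factor is free and our middle factor is a submatrix. Matrices of the form $aI-b\mathbf 1\mathbf 1^\top$ can be indefinite while all their small principal submatrices are positive semidefinite, a fact exploited in [6]. Our examples for $d=2,3$ build on it.

**Sampling rules.** Probabilities proportional to square roots of leverage scores have been used for column selection [7] and regression [8]. The distortion caused by diagonal entries in a rescaled random principal submatrix is familiar from eigenvalue estimation [9]. We quantify this distortion for tensors and prove that no choice of a real satellite can remove it.

**Subtensors that witness rank.** Karam [10] finds bounded-size subtensors of high rank inside tensors of high rank. Briët and Castro-Silva [11] study related coordinate restrictions of polynomial maps. Our complex result is in the same spirit, but preserves the closure of the set of all restrictions to $r$ variables.

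### 1.2 Our Contributions

The answer over $\mathbb R$ involves the reversed Touchard polynomial
$$B_d(t)=\sum_{\pi}t^{\,d-|\pi|}=\sum_{l=1}^d{d\brace l}t^{d-l}=\mathbb E\big(t\cdot\mathrm{Poisson}(1/t)\big)^d,$$
where $\pi$ runs over the set partitions of $[d]$ and $|\pi|$ is the number of blocks. For example, $B_4(t)=1+6t+7t^2+t^3$.

- **The exact cost of symmetry.** For even $d\ge4$ and every $r$, we prove that $\rho_d(n,r,k)\to B_d(t)$ when $rn/k^2\to t$ (Theorem 2.4). For all orders and $r\ge5$, the optimal core side is $\Theta(d\sqrt{rn/\varepsilon})$ (Corollary 2.5).
- **An optimal algorithm.** Given a Tucker basis, Algorithm 1 attains these bounds without reading the tensor, and has a non-asymptotic guarantee (Theorem 2.2).
- **An obstruction for moment tensors.** Even moments of order $d\ge4$ of a spherical Gaussian mixture can require $k=\Omega(\sqrt{rn})$ (Theorem 2.7).
- **Dimension independence over $\mathbb C$.** Every symmetric tensor satisfies $\operatorname{err}^{\mathbb C}_k\le\tau_r$ with $k=O_d(r^{d-1})$ (Theorem 3.1).

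### 1.3 Notation and Outline

We identify $\mathcal T$ with the form $f(x)=\langle\mathcal T,x^{\otimes d}\rangle$ and give forms the Frobenius inner product of their tensors. The monomials $x^\alpha$ are then orthogonal, with $\|x^\alpha\|^2=\alpha!/d!$. We write $(f\circ A)(y)=f(Ay)$ and use $\|\cdot\|_2$ for the spectral norm. We will use the standard facts
$$\|f\circ A\|\le\|A\|_2^d\|f\|,\qquad\|fg\|\le\|f\|\|g\|,\qquad\langle (z\cdot y)^d,h(y)\rangle=h(z).$$
If $Q$ is an orthogonal projector, so is the map $f\mapsto f\circ Q$.

A matrix is *$k$-sparse* if it has at most $k$ nonzero rows. Placing $X^\top$ in the rows $J$ of an $n\times n$ matrix $Z$ gives
$$\operatorname{err}_k^{\mathbb F}(f)=\inf_{Z\in\mathbb F^{n\times n}\ k\text{-sparse}}\|f-f\circ Z\|.$$
Throughout, $U$ is a real matrix with orthonormal columns, and $f^\perp=f-f\circ UU^\top$. Thus $\tau_r(f)$ is the minimum of $\|f^\perp\|$ over $U$ with at most $r$ columns. Standard basis vectors are written $e_l$. Building a partition one element at a time shows that
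$$1+\tbinom d2t\le B_d(t)\le\prod_{j<d}(1+jt)\le\exp(d^2t/2).\tag{1}$$

Sections 2 and 3 treat real and complex satellites, respectively. Longer proofs are in the appendices.

## 2 Symmetric CoreID with a Real Satellite

Section 2.1 reduces the problem to reproducing a Tucker core. Section 2.2 gives the algorithm, and Section 2.3 shows that it is optimal. Section 2.4 specializes to moment tensors.

### 2.1 Reduction to the Tucker Core

A CoreID of side $k$ can have rank larger than $r$, so it may capture part of $f^\perp$. The second part of the next lemma accounts for this.

**Lemma 2.1.** *Let $U\in\mathbb R^{n\times r}$ have orthonormal columns.*

*(a) If $U^\top A=I$, then $\|f-f\circ AU^\top\|^2=\|f^\perp\|^2+\|f^\perp\circ A\|^2$.*

*(b) Let $\Delta=\inf\|f\circ A-f\circ U\|$ over $k$-sparse $A\in\mathbb R^{n\times r}$. Let $\Gamma=\max\|f^\perp\circ Q\|$ over orthogonal projectors $Q$ with $QU=U$ and rank at most $k+r$. Then*
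$$\operatorname{err}_k^{\mathbb R}(f)^2\ge\|f^\perp\|^2-\Gamma^2+\Delta^2.$$

*Proof.* See Appendix A.1. ∎

One could bound $\|f^\perp\circ A\|$ by $\|A\|_2^d\|f^\perp\|$. However, if the rows of $U$ have equal norms, every $k$-sparse $A$ with $U^\top A=I$ has $\|A\|_2^2\ge n/k$. This argument therefore cannot give a constant factor with $k=o(n)$.

### 2.2 Root-Leverage Sampling

Suppose that we keep index $i$ with probability $p_i$ and reweight it by $1/p_i$. Entries with distinct indices are then estimated without bias. An entry in which $i$ occurs $b$ times is inflated on average by $p_i^{1-b}$. The probabilities below are chosen to control this inflation.

> **Algorithm 1** (Symmetric CoreID)
>
> **Input:** Tucker basis $U\in\mathbb R^{n\times r}$ with rows $u_i^\top$; parameters $t>0$ and $\delta\in(0,1]$.
> **Output:** index set $J$, satellite $X$.
>
> 1. Set $\gamma=\delta^2/(8d^2\log4r)$ and $p_i=\min\{1,\max\{\|u_i\|/\sqrt t,\ \|u_i\|^2/\gamma\}\}$.
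> 2. Put each $i$ in $J$ independently with probability $p_i$.
> 3. Set $W=\operatorname{diag}(w_i)$, where $w_i=1/p_i$ for $i\in J$ and $w_i=0$ otherwise.
> 4. Set $G=U^\top WU$ and $A=WUG^{-1}$. Report failure if $G$ is singular.
> 5. Return $J$ and $X=U(A_{J,:})^\top$.

With $X$ kept in factored form, the cost is $O(nr+|J|r^2)$.

**Theorem 2.2.** *Let $\bar k=\sqrt{rn/t}+8d^2\delta^{-2}r\log4r$. For each form $f$ of degree $d$, with probability at least $1/4$, Algorithm 1 returns $|J|\le\bar k+2\sqrt{\bar k}$ indices and*
$$\|f-f\circ AU^\top\|^2\le\Big[1+(1+\delta)^2\Big(\sqrt{B_d(t)-1}+\delta\sqrt{B_d(t)}\Big)^2\Big]\|f^\perp\|^2.$$

*Proof.* See Appendix A.2. ∎

**Example 2.3** (Relative error). For $\varepsilon\in(0,1]$, take $t=\varepsilon/(2d^2)$ and $\delta=\sqrt\varepsilon/5$. By (1), $B_d(t)\le1+0.3\varepsilon$, and the factor in brackets is at most $1+\varepsilon$. The number of indices is
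$$O\big(d\sqrt{rn/\varepsilon}+d^2r\log(4r)/\varepsilon\big).$$
An optimal $U$ gives squared error at most $(1+\varepsilon)\tau_r^2$. The HOSVD basis [12] satisfies $\|f^\perp\|^2\le d\tau_r^2$, so it gives $(1+\varepsilon)d\,\tau_r^2$ in polynomial time.

### 2.3 The Worst-Case Error Ratio

The following lower bounds apply to every index set and every real satellite, however they are computed.

**Theorem 2.4.** *Fix $d\ge2$, $r\ge1$ and $t>0$. Let $n\to\infty$ with $rn/k^2\to t$, and write $\rho=\rho_d(n,r,k)$.*

*(a) In all cases, $\limsup\rho\le B_d(t)$.*

*(b) If $d\ge4$ is even, or if $(d,r)=(2,1)$, then $\lim\rho=B_d(t)$.*

*(c) If $d\ge5$ is odd and $r\ge3$, then $\liminf\rho\ge B_{d-1}\big(\frac{r-1}{r}t\big)$.*

*(d) If $d\in\{2,3\}$ and $r\ge5$, then $\liminf\rho\ge1+t/108$.*

*Proof.* See Appendix A.3. ∎

The Poisson law comes from the birthday problem. Take $r=1$ and $U=\mathbf 1/\sqrt n$. Let $a$ be $U$ restricted to a random $k$-set $J$ and multiplied by $n/k$. For an independent copy $a'$,
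$$\|\mathbb Ea^{\otimes d}\|^2=\mathbb E\langle a,a'\rangle^d=\mathbb E\Big(\frac n{k^2}|J\cap J'|\Big)^d,$$
and $|J\cap J'|$ is asymptotically Poisson with mean $1/t$.

The lower bound in (b) uses essentially this mean tensor as noise, and convexity shows that no sparse vector can avoid it. For $r\ge2$, we add the noise to a low-rank form chosen so that no change of variables can absorb the resulting error. The hard tensors are then arbitrarily close to having Tucker rank $r$.

**Corollary 2.5.** *Let $k^*$ be the least $k$ with $\rho_d(n,r,k)\le1+\varepsilon$. For $d\ge2$, $r\ge5$, $\varepsilon\in(0,1]$ and $n\ge n_0(d,r,\varepsilon)$,*
$$\tfrac1{32}\,d\sqrt{rn/\varepsilon}\le k^*\le d\sqrt{rn/\varepsilon}.$$
*For even $d\ge4$ and any $r\ge1$ and $\varepsilon>0$, we have $k^*\sim\sqrt{rn/t_\varepsilon}$ as $n\to\infty$, where $B_d(t_\varepsilon)=1+\varepsilon$.*

*Proof.* The ratio $\rho_d$ is nonincreasing in $k$. For $t=\varepsilon/d^2$, (1) gives $B_d(t)<1+\varepsilon$, which proves the upper bound. For $r\ge5$, Theorem 2.4(b)–(d) and (1) give $\liminf\rho\ge1+d^2t/1000$. Taking $t=1024\varepsilon/d^2$ proves the lower bound. The last claim follows from (b), since $B_d$ is strictly increasing. ∎

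**Remark 2.6.** The cost comes from sharing the satellite. Sharing only the index set is cheap: replace the sets of [1, Example 2.4] by their union, and pad the satellites with zeros. This gives a principal core of side at most $2dr$ and an error factor independent of $n$.

### 2.4 Symmetric CoreID for Moment Tensors

For second moments, symmetry is free. A positive semidefinite matrix of rank at least $r$ has a positive definite $r\times r$ principal submatrix, and a suitable $X$ maps this submatrix to the truncated eigendecomposition. For higher moments, positivity no longer removes the obstruction.

**Theorem 2.7.** *Let $d\ge4$ be even, $r\ge2$, $n=rN$ and $r\le k<n$. Let $v_1,\dots,v_r$ be the normalized indicator vectors of $r$ disjoint sets of size $N$. Let $\mathcal T_\sigma$ be the $d$-th moment tensor of the uniform mixture of the Gaussians $\mathcal N(v_j,\sigma^2I)$. Then*
$$\liminf_{\sigma\to0}\frac{\operatorname{err}_k^{\mathbb R}(\mathcal T_\sigma)^2}{\tau_r(\mathcal T_\sigma)^2}\ge1+\frac{(r-1)(n/k-1)^2-k}{n-r}.$$

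*Proof.* See Appendix A.4. ∎

A bounded ratio thus requires $k=\Omega(\sqrt{rn})$. In particular, no change of selection rule can give the symmetric method tested in [1] a dimension-independent guarantee.

## 3 Symmetric CoreID with a Complex Satellite

All the lower bounds above use the nonnegativity of even powers. Over $\mathbb C$, contributions from repeated indices can cancel. We show that a bounded number of indices always leaves enough room for this.

For a complex form $f$ of degree $d$ and a set $J\subseteq[n]$, define
$$Y_J(r)=\overline{\{f\circ A:\ A\in\mathbb C^{n\times r},\ A_{i,:}=0\text{ for }i\notin J\}}.$$
The image of a polynomial map on a complex vector space has the same Euclidean and Zariski closures, and this closure is an irreducible variety.

**Theorem 3.1.** *For every $f$ and $r$, there is a set $J$ with $Y_J(r)=Y_{[n]}(r)$ and*
$$|J|\le K_d(r):=\min_{c\in\{1,2,\dots\}}\frac dc\binom{r+c+d-2}{d}\le\frac dr\binom{2r+d-2}{d}=O_d(r^{d-1}).$$
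*Consequently, every real symmetric tensor satisfies $\operatorname{err}_k^{\mathbb C}(\mathcal T)\le\tau_r(\mathcal T)$ for $k\ge K_d(r)$.*

*Proof.* See Appendix B. ∎

The proof takes a minimal set $J$ and passes from $r$ to $r+c-1$ variables. There, deleting any index of $J$ lowers the dimension by at least $c$. A Jacobian minor must then vanish to order $c$ in each of $|J|$ disjoint groups of variables, and its degree bounds $|J|$.

**Remark 3.2.** The order $r^{d-1}$ is optimal for the identity $Y_J(r)=Y_{[n]}(r)$. Indeed, let $f=\sum_ix_i^d$ with $n\ge\binom{r+d-1}d$. Powers of linear forms span all forms, so $Y_{[n]}(r)$ has dimension $\binom{r+d-1}d$, whereas $\dim Y_J(r)\le r|J|$. For $r=1$, the bound $K_d(1)=d$ is attained by $x_1\cdots x_d$.

**Remark 3.3.** The theorem concerns an infimum and gives no bound on the norm of the satellite.

## 4 Conclusion

The dimension-independent guarantees for CoreID fail when one real satellite is shared by all modes. The required core side is then of order $d\sqrt{rn/\varepsilon}$, and for even $d\ge4$ the limiting error ratio is exactly a Poisson moment. A complex satellite restores dimension independence.

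We have not determined the exact limit of $\rho_d$ for odd $d$, or for $d=2$ with $r\ge2$, and our lower bounds for those orders omit the smallest ranks. It also remains open whether $o(r^{d-1})$ indices suffice for a constant-factor approximation over $\mathbb C$.

## References

[1] Y. Zhang, M. Fornace, M. Lindsey. Fast and accurate interpolative decompositions for general, sparse, and structured tensors. arXiv:2503.18921.

[2] R. Minster, A. K. Saibaba, M. E. Kilmer. Randomized algorithms for low-rank tensor decompositions in the Tucker format. *SIAM J. Math. Data Sci.*, 2020.

[3] K. J. Pearce, P.-G. Martinsson. Randomized algorithms for low-rank matrix and tensor decompositions. arXiv:2512.05286.

[4] Y. Nakatsukasa, T. Park. Randomized low-rank approximation for symmetric indefinite matrices. arXiv:2212.01127.

[5] Y. Chen, Y. Nakatsukasa, A. Narendran, T. Park. Nyström method for symmetric indefinite matrices. arXiv:2608.20531.

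[6] G. Blekherman, S. S. Dey, M. Molinaro, S. Sun. Sparse PSD approximation of the PSD cone. *Math. Program.*, 2022.

[7] T. Yang, L. Zhang, R. Jin, S. Zhu. An explicit sampling dependent spectral error bound for column subset selection. *ICML*, 2015.

[8] P. Ma, X. Zhang, X. Xing, J. Ma, M. W. Mahoney. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. *AISTATS*, 2020.

[9] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. *ICALP*, 2023.

[10] T. Karam. High-rank subtensors of high-rank tensors. arXiv:2207.08030.

[11] J. Briët, D. Castro-Silva. Random restrictions of high-rank tensors and polynomial maps. arXiv:2212.13728.

[12] L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

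## A Proofs for Real Satellites

### A.1 Proof of Lemma 2.1

(a) Since $UU^\top A=U$, we have $f\circ A=f\circ U+f^\perp\circ A$. Hence
$$f-f\circ AU^\top=f^\perp-(f^\perp\circ A)\circ U^\top,$$
and the two terms are orthogonal.

(b) Let $Z$ be $k$-sparse, and let $Q$ project onto $\operatorname{col}(U)+\operatorname{row}(Z)$. Then $ZQ=Z$, and
$$f-f\circ Z=(f^\perp-f^\perp\circ Q)+(f-f\circ Z)\circ Q$$
is an orthogonal decomposition. The first term has squared norm at least $\|f^\perp\|^2-\Gamma^2$. Composing the second term with $U$ does not increase its norm and gives $f\circ U-f\circ ZU$. This has norm at least $\Delta$, because $ZU$ is $k$-sparse. ∎

### A.2 Proof of Theorem 2.2

Indices with $u_i=0$ are never selected and contribute nothing, so we omit them from all sums. Let $\Lambda=\{i:p_i<1\}$. For $i\in\Lambda$,
$$\|u_i\|^2/p_i^2\le t,\qquad\|u_i\|^2/p_i\le\gamma.\tag{2}$$
For a tuple $\mathbf i=(i_1,\dots,i_d)$, put $u_{\mathbf i}=u_{i_1}\otimes\cdots\otimes u_{i_d}$ and $\mu_{\mathbf i}=\mathbb E[w_{i_1}\cdots w_{i_d}]\ge1$. Write $\mathbf i\supseteq S$ if every element of $S$ occurs in $\mathbf i$.

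**Lemma A.1.** *For every $S\subseteq\Lambda$,*
$$\sum_{\mathbf i\supseteq S}\mu_{\mathbf i}^2\,u_{\mathbf i}u_{\mathbf i}^\top\preceq d^{|S|}B_d(t)\prod_{j\in S}\|u_j\|^2\cdot I.$$

*Proof.* Associate with $\mathbf i$ the partition $\pi$ of $[d]$ that groups positions carrying the same index of $\Lambda$ and leaves all other positions as singletons. A block of size $b$ carrying the index $j$ contributes the factor $p_j^{2-2b}$ to $\mu_{\mathbf i}^2$.

Fix $\pi$, and fix which block carries each element of $S$. The latter can be done in at most $d^{|S|}$ ways. Enlarge the sum by letting the indices of the remaining blocks vary independently, over all indices for singletons and over $\Lambda$ for larger blocks. The result is a tensor product of positive semidefinite matrices, one for each block. By (2), they satisfy the following bounds.

- A free singleton contributes $\sum_ju_ju_j^\top=I$.
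- A free block of size $b\ge2$ contributes $\sum_{j\in\Lambda}p_j^{2-2b}(u_ju_j^\top)^{\otimes b}\preceq t^{b-1}\sum_ju_ju_j^\top\otimes I=t^{b-1}I$.
- A block of size $b$ carrying $j\in S$ contributes a matrix of norm at most $t^{b-1}\|u_j\|^2$.

The product has norm at most $t^{d-|\pi|}\prod_{j\in S}\|u_j\|^2$. Summing over all choices proves the lemma. ∎

*Proof of Theorem 2.2.* Write $B=B_d(t)$, and let $E_{\mathbf i}$ be the entries of the tensor of $f^\perp$. The tensor of $f^\perp\circ WU$ is
$$F=\sum_{\mathbf i}E_{\mathbf i}\,w_{i_1}\cdots w_{i_d}\,u_{\mathbf i}.$$

*Bias.* Since $f^\perp\circ U=0$, we have $\mathbb EF=\sum_{\mathbf i}E_{\mathbf i}(\mu_{\mathbf i}-1)u_{\mathbf i}$. Now $(\mu_{\mathbf i}-1)^2\le\mu_{\mathbf i}^2-1$ and $\sum_{\mathbf i} u_{\mathbf i}u_{\mathbf i}^\top=I$. Lemma A.1 with $S=\varnothing$ therefore gives
$$\|\mathbb EF\|^2\le\Big\|\sum_{\mathbf i}(\mu_{\mathbf i}-1)^2u_{\mathbf i}u_{\mathbf i}^\top\Big\|_2\|f^\perp\|^2\le(B-1)\|f^\perp\|^2.$$

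*Variance.* Since $w_j^b=p_j^{1-b}w_j$, the product $w_{i_1}\cdots w_{i_d}$ equals $\mu_{\mathbf i}$ times the product of $w_j$ over the distinct indices $j$ in $\mathbf i$. Writing $w_j=1+(w_j-1)$ gives the Hoeffding decomposition
$$F=\sum_{S\subseteq\Lambda}F_S\prod_{j\in S}(w_j-1),\qquad F_S=\sum_{\mathbf i\supseteq S}E_{\mathbf i}\mu_{\mathbf i}u_{\mathbf i}.$$
Its terms are orthogonal in $L^2$, and $\mathbb E(w_j-1)^2\le1/p_j$. Each tuple contains at most $d^s/s!$ sets of size $s$. Lemma A.1 and (2) thus give
$$\mathbb E\|F-\mathbb EF\|^2\le B\sum_{S\ne\varnothing}(d\gamma)^{|S|}\sum_{\mathbf i\supseteq S}E_{\mathbf i}^2\le B\big(\exp(d^2\gamma)-1\big)\|f^\perp\|^2\le\frac{\delta^2B}4\|f^\perp\|^2.$$
By Markov's inequality, with probability at least $3/4$,
$$\|F\|\le\big(\sqrt{B-1}+\delta\sqrt B\big)\|f^\perp\|.$$

*Normalization.* We use the matrix Chernoff bound [13]. If independent positive semidefinite $r\times r$ matrices have norm at most $\gamma$ and their sum $G$ has mean $I$, then
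$$\mathbb P\{\lambda_{\min}(G)\le1-\theta\}\le r\exp(-\theta^2/(2\gamma)),\qquad 0\le\theta\le1.$$
This applies to $G=\sum_iw_iu_iu_i^\top$ by (2), after splitting the deterministic terms into small pieces. Take $\theta=\delta/(2d)$. With probability at least $3/4$, we get $\|G^{-1}\|_2^d\le(1-\delta/2)^{-1}\le1+\delta$.

*Size.* Since $\sum_i\|u_i\|\le\sqrt{rn}$ and $\sum_i\|u_i\|^2=r$, both the mean and the variance of $|J|$ are at most $\bar k$. Hence $|J|\le\bar k+2\sqrt{\bar k}$ with probability at least $3/4$.

All three events hold together with probability at least $1/4$. In that case $U^\top A=I$ and $\|f^\perp\circ A\|\le\|G^{-1}\|_2^d\|F\|$, so Lemma 2.1(a) finishes the proof. ∎

### A.3 Proof of Theorem 2.4

**Part (a).** Apply Theorem 2.2 with an optimal $U$, a parameter $t'>t$ and a fixed $\delta$. For large $n$, we have $\bar k+2\sqrt{\bar k}\le k$. Then let $t'\downarrow t$ and $\delta\downarrow0$.

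For the other parts we use the following consequence of Lemma 2.1(b). For any $f$ and any $U$ with at most $r$ columns and $f^\perp\neq0$,
$$\rho\ge1+(\Delta^2-\Gamma^2)/\|f^\perp\|^2.\tag{3}$$

**Part (b).** Let $d$ be even and $N=\lfloor n/r\rfloor$. Choose disjoint sets $I_1,\dots,I_r$ of size $N$. Put $v_j=\mathbf 1_{I_j}/\sqrt N$ and $U=(v_1,\dots,v_r)$. Let $p=(tN)^{-1/2}$, and let the $w_i$ be independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. Define
$$\phi_j(x)=\mathbb E\Big(N^{-1/2}\sum_{i\in I_j}w_ix_i\Big)^d,\qquad\phi=\sum_{j=1}^r\phi_j.$$
With $(\ell)_l$ denoting the falling factorial, the moments of the binomial distribution give
$$\beta(\ell):=\mathbb E\Big(\frac{w_1+\dots+w_\ell}\ell\Big)^d=\sum_{l=1}^d{d\brace l}\frac{(\ell)_l}{\ell^l}(\ell p)^{l-d}.\tag{4}$$
In particular, $\phi(v_j)=\beta(N)\to1$.

**Lemma A.2.** *As $n\to\infty$, the following hold.*

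*(i) $\|\phi^\perp\|^2\to r(B_d(t)-1)$.*

*(ii) $\|\phi^\perp\circ Q\|\to0$, uniformly over orthogonal projectors $Q$ of rank at most $k+r$.*

*(iii) There are numbers $b_n\to B_d(t)$ with the following property. For every $J$ with $|J|\le k$, there are $\beta_1,\dots,\beta_r\ge1$ with geometric mean at least $b_n$ such that $\phi(x)\ge\sum_j\beta_j(v_j\cdot x)^d$ for all $x$ supported in $J$.*

*Proof.* (i) Let $w'$ be an independent copy of $w$. Since $Np^2=1/t$,
$$\|\phi_j\|^2=\mathbb E\Big(N^{-1}\sum_{i\in I_j}w_iw_i'\Big)^d=\mathbb E\big(t\operatorname{Bin}(N,p^2)\big)^d\to B_d(t).$$
Also $\phi_j\circ UU^\top=\beta(N)(v_j\cdot x)^d$, so $\|\phi_j^\perp\|^2\to B_d(t)-1$. The forms $\phi_j^\perp$ involve disjoint variables and are therefore orthogonal.

(ii) The $s$-th cumulant of $w_i$ is $c_s=O(p^{1-s})$. The moment–cumulant formula gives
$$\phi_j=\sum_\pi\prod_{C\in\pi}\kappa_{|C|},\qquad\kappa_s(x)=c_sN^{-s/2}\sum_{i\in I_j}x_i^s.$$
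Here $\kappa_1=v_j\cdot x$ and $c_sN^{-s/2}=O(N^{-1/2})$. For $s\ge2$,
$$\Big\|\Big(\sum_{i\in I_j}x_i^s\Big)\circ Q\Big\|^2=\sum_{i,l\in I_j}Q_{il}^s\le\sum_{i,l}Q_{il}^2\le k+r=o(N).$$
So, after composition with $Q$, every term except $\kappa_1^d$ tends to zero. Since $\phi_j^\perp=\phi_j-\beta(N)\kappa_1^d$ and $\beta(N)\to1$, the claim follows.

(iii) Enlarge $J\cap I_j$ to a set $L_j\subseteq I_j$ of size $\ell_j=|J\cap I_j|+\lceil N^{1/4}\rceil$. Condition on the average of the $w_i$ over $L_j$. By exchangeability and Jensen's inequality,
$$\phi_j(x)\ge\beta(\ell_j)(v_j\cdot x)^d.$$
Take $\beta_j=\beta(\ell_j)\ge1$. By (4), $\beta_j\ge(1-o(1))B_d(1/(\ell_jp))$, uniformly in $J$. The function $\lambda\mapsto B_d(1/\lambda)$ is decreasing, and it is log-convex because it is a sum of log-convex functions. The average of the numbers $\ell_jp$ is at most $kp/r+o(1)=1/t+o(1)$. Hence the geometric mean of the $\beta_j$ is at least $B_d(t)-o(1)$. ∎

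Suppose first that $r=1$, and take $f=\phi-b_n(v_1\cdot x)^d$. This form is nonnegative on $k$-sparse vectors, while $f(v_1)=\beta(N)-b_n$. So $\Delta\ge b_n-\beta(N)\to B_d(t)-1$. Since $f^\perp=\phi^\perp$, inequality (3) and Lemma A.2 give $\liminf\rho\ge B_d(t)$.

Now let $r\ge2$ and $d\ge4$. Let $h(y_1,\dots,y_r)$ be the sum of the distinct monomials $y_i^{d-2}y_l^2$ with $i\ne l$. It is nonnegative, and its zero set is the union of the coordinate axes. Put
$$f_\eta=h\circ U^\top+\eta\phi,\qquad\eta>0.$$

**Lemma A.3.** *Fix a large $n$. Suppose that $\eta\to0$ along a sequence and that $k$-sparse matrices $A=A(\eta)$ satisfy $f_\eta\circ A\to h$. Then*
$$\liminf\ \eta^{-1}\sum_{l=1}^rf_\eta(Ae_l)\ge rb_n.$$

*Proof.* We may assume that the lower limit is finite. Pass to a subsequence that realizes it and on which the support of $A$ is fixed. With $Y=U^\top A$,
$$f_\eta\circ A=h\circ Y+\eta\,\phi\circ A,$$
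and both terms are nonnegative. Since $h(e_l)=0$, we get $\eta\phi(Ae_l)\to0$ for each $l$. The function $\phi^{1/d}$ is a seminorm, so $\eta\,\phi\circ A\to0$, and hence $h\circ Y\to h$. By Lemma A.2(iii),
$$\eta^{-1}\sum_lf_\eta(Ae_l)\ge\sum_{j,l}\beta_jY_{jl}^d.\tag{5}$$
Thus $Y$ is bounded, and we may assume that $Y\to Y_0$, where $h\circ Y_0=h$.

If $Y_0v=0$, the zero set of $h$ is invariant under translation by $v$, which forces $v=0$. So $Y_0$ is invertible. Its columns are zeros of $h$, so $Y_0e_l=s_le_{\pi(l)}$ for some permutation $\pi$. Comparing coefficients gives $s_i^{d-2}s_l^2=1$ for all $i\ne l$. Multiplying these identities gives $\prod_l|s_l|=1$. By the arithmetic–geometric mean inequality, the limit of the right side of (5) is at least $rb_n$. ∎

Let $\Delta_\eta$ be the quantity $\Delta$ for $f_\eta$. We claim that
$$\liminf_{\eta\to0}\Delta_\eta/\eta\ge\sqrt r\,(b_n-\beta(N)).\tag{6}$$
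It suffices to consider sequences of $k$-sparse $A$ for which $g=f_\eta\circ A-f_\eta\circ U$ is $O(\eta)$. Lemma A.3 applies to such sequences. The numbers $g(e_l)=f_\eta(Ae_l)-\eta\beta(N)$ are diagonal entries of the tensor of $g$, so $\|g\|\ge r^{-1/2}\sum_lg(e_l)$. This proves (6).

We have $f_\eta^\perp=\eta\phi^\perp$. Letting first $\eta\to0$ and then $n\to\infty$ in (3) gives
$$\liminf\rho\ge1+\frac{r(B_d(t)-1)^2}{r(B_d(t)-1)}=B_d(t).$$

**Part (c).** Take $f_\eta$, $h$ and $U$ from part (b), with $(d,r,n,t)$ replaced by $(d-1,r-1,n-1,\frac{r-1}rt)$. Put
$$\hat f(x_0,x)=x_0f_\eta(x),\qquad\hat U=\operatorname{diag}(1,U).$$
Multiplication by the new variable $x_0$ scales norms by $d^{-1/2}$. Thus both $\|f^\perp\|$ and $\Gamma$ are scaled by $d^{-1/2}$. It remains to prove (6) for $\hat f$ with the same factor.

Fix $n$. For $k$-sparse $\hat A$, we can write $\hat f\circ\hat A=\ell G$. Here $\ell$ is a linear form in $(y_0,y)$, and $G=f_\eta\circ A'\ge0$ with $A'$ $k$-sparse. After rescaling $A'$, we may assume that $\|\ell\|=1$.

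Consider a sequence $\eta\to0$ with $\ell G=y_0h(y)+O(\eta)$. In fixed degrees and dimensions, compactness gives $\|g_1g_2\|\ge c\|g_1\|\|g_2\|$ for some $c>0$. So $G$ is bounded, and along a subsequence $\ell\to\ell_*$ and $G\to G_*\ge0$, with $\ell_*G_*=y_0h$. The forms $\ell_*$ and $y_0$ then have the same sign on a dense set. Hence $\ell_*=y_0$ and $G_*=h$.

Write $\ell=ay_0+\ell'(y)$ and $G=G_0(y)+y_0G_1(y)+\cdots$, so that $a\to1$, $G_0\to h$ and $G_1\to0$. The terms free of $y_0$ give $\ell'G_0=O(\eta)$, and so $\ell'=O(\eta)$. The coefficient of $y_0$ in $\ell G$ is therefore
$$aG_0+\ell'G_1=aG_0+o(\eta).$$
Since $a>0$, we have $aG_0=f_\eta\circ A$ for some $k$-sparse $A$. Keeping only the terms linear in $y_0$ gives
$$\|\hat f\circ\hat A-\hat f\circ\hat U\|\ge d^{-1/2}\big(\Delta_\eta-o(\eta)\big),$$
as required.

**Part (d).** Put $s=\lfloor(r-1)/2\rfloor\ge r/3$ and $m=\lfloor s/2\rfloor\ge s/3$. Take $2s$ disjoint sets $I_j$ of size $N=\lfloor(n-1)/(2s)\rfloor$, with normalized indicators $v_j$, and let $U=(v_1,\dots,v_{2s})$. With $\eta=k/(mN)\to0$, define
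$$q(x)=\sum_{j\le s}\big((v_j\cdot x)^2-\eta\|x_{I_j}\|^2\big)-\sum_{j>s}(v_j\cdot x)^2.$$
Then $\|q^\perp\|^2=\eta^2s(N-1)$ and $\Gamma^2\le\eta^2(k+r)=o(\|q^\perp\|^2)$. The form $q\circ U$ has $s$ eigenvalues equal to $1-\eta$ and $s$ equal to $-1$.

Restrict $q$ to a set $J$ with $|J|\le k$. Block $j$ contributes at most one positive eigenvalue, and does so only if $|J\cap I_j|>k/m$. Hence $q\circ A$ has at most $m-1$ positive eigenvalues for every $k$-sparse $A$.

For $d=2$, take $f=q$ and let $H=q\circ A$.

For $d=3$, take $f=x_0q$ with the basis $\operatorname{diag}(1,U)$. In the notation of part (c), let $H=aG_0+\ell'G_1$ be the coefficient of $y_0$ in a $k$-sparse restriction of $f$. On $\ker\ell'$ it equals $aG_0$, and $G_0$ has at most $m-1$ positive eigenvalues.

In both cases, $H$ has at most $m$ positive eigenvalues or at most $m$ negative eigenvalues. The Hoffman–Wielandt inequality gives $\|H-q\circ U\|^2\ge\frac s2(1-\eta)^2$. For $d=3$, the common factor $1/3$ in the squared norms cancels in (3). Therefore
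$$\rho\ge1-o(1)+\frac{(1-\eta)^2m^2N}{2k^2}\ge1+\frac{sn}{36k^2}-o(1)\ge1+\frac t{108}-o(1).\qquad∎$$

### A.4 Proof of Theorem 2.7

Here $n$ is fixed and all limits are taken as $\sigma\to0$. Let $U=(v_1,\dots,v_r)$, let $I_j$ be the support of $v_j$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. The form of $r\mathcal T_\sigma$ is $f(x)=\sum_j\mathbb E((v_j+\sigma g)\cdot x)^d$. Expanding in $\sigma$ gives
$$f^\perp(x)=\tbinom d2\sigma^2\|x-UU^\top x\|^2\sum_j(v_j\cdot x)^{d-2}+O(\sigma^4).$$
Counting monomials in orthonormal bases that extend $U$, we obtain
$$\|f^\perp\|^2=(1+o(1))\tbinom d2\sigma^4r(n-r),\qquad\Gamma^2\le(1+o(1))\tbinom d2\sigma^4rk.\tag{7}$$

To bound $\Delta$, it suffices to consider sequences of $k$-sparse $A$ with $\|f\circ A-f\circ U\|=O(\sigma^2)$. Put $z_j=A^\top(v_j+\sigma g)$. Then
$$(f\circ A)(y)=\sum_j\mathbb E(z_j\cdot y)^d\to\sum_ly_l^d.$$
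Since $d$ is even, the means of the $z_j$ and their common covariance $\sigma^2A^\top A$ are bounded. Pass to a subsequence on which they converge, and let $z_j^*$ be the limiting Gaussian vectors.

Pairing with the form $h$ from Appendix A.3 gives $\sum_j\mathbb Eh(z_j^*)=0$. The support of $z_j^*$ is an affine subspace, so it lies in a single coordinate axis, say the one with index $\pi(j)$. The identity $\sum_j\mathbb E(z_j^*\cdot y)^d=\sum_ly_l^d$ shows that $\pi$ is a permutation. The range of the common covariance then lies in two different axes, so this covariance is zero. Thus $z_j^*=\pm e_{\pi(j)}$.

It follows that $z_{j,\pi(j)}^{d-2}\to1$ in probability. For any real Gaussian variable $\zeta$ and any event $\Omega$, Cauchy–Schwarz gives $\mathbb E[\zeta^2\mathbf 1_\Omega]\le\sqrt{3\mathbb P(\Omega)}\,\mathbb E\zeta^2$. Consequently,
$$\mathbb Eh(z_j)\ge\sum_{l\ne\pi(j)}\mathbb E\big[z_{j,\pi(j)}^{d-2}z_{j,l}^2\big]\ge(1-o(1))\sum_{l\ne\pi(j)}\mathbb Ez_{j,l}^2\ge(1-o(1))\,\sigma^2\sum_{l\ne\pi(j)}\|Ae_l\|^2.$$
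Summing over $j$ gives $\langle f\circ A,h\rangle\ge(1-o(1))\sigma^2(r-1)\|A\|^2$.

Let $k_j$ be the number of nonzero rows of $A$ in $I_j$. Then $\|A^\top v_j\|^2\le(k_j/N)\|A_{I_j,:}\|^2$, and the left side tends to $1$. Hence
$$\|A\|^2\ge(1-o(1))\sum_jN/k_j\ge(1-o(1))\,rn/k.$$
On the other hand, direct computation gives $\langle f\circ U,h\rangle=\sigma^2r(r-1)+O(\sigma^4)$ and $\|h\|^2\le r(r-1)/\binom d2$. By Cauchy–Schwarz,
$$\Delta^2\ge(1-o(1))\tbinom d2\sigma^4\,r(r-1)(n/k-1)^2.$$
Combining this with (7) and Lemma 2.1(b) proves the theorem. ∎

## B Proof of Theorem 3.1

We use two standard facts. A proper closed subvariety of an irreducible variety has smaller dimension. Over $\mathbb C$, the maximal rank of the Jacobian of a polynomial map equals the dimension of the closure of its image.

Let $J$ be minimal under inclusion subject to $Y_J(r)=Y_{[n]}(r)$. We may assume that $J\ne\varnothing$. Fix $c\ge1$, and put
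$$R=r+c-1,\qquad D=\dim Y_J(R)\le\binom{R+d-1}d.$$

**Lemma B.1.** *For each $i\in J$, we have $\dim Y_{J\setminus\{i\}}(R)\le D-c$.*

*Proof.* For $0\le j\le c$, let $Y^j$ be the closure of the set of forms $f\circ A$, where $A\in\mathbb C^{n\times R}$ is supported on the rows $J$ and its row $i$ is supported on the first $j$ columns. These are irreducible varieties, and
$$Y_{J\setminus\{i\}}(R)=Y^0\subseteq Y^1\subseteq\dots\subseteq Y^c\subseteq Y_J(R).$$
It suffices to show that $Y^j\ne Y^{j+1}$ for $j<c$.

Suppose that $Y^j=Y^{j+1}$. Set all variables other than $y_{j+1},\dots,y_{j+r}$ to zero. This operation maps $Y^j$, and hence $Y^{j+1}$, into $Y_{J\setminus\{i\}}(r)$. Therefore $f\circ A\in Y_{J\setminus\{i\}}(r)$ for every $A\in\mathbb C^{n\times r}$ supported on $J$ whose row $i$ is a multiple of $e_1^\top$.

Every matrix supported on $J$ can be brought to this form by right multiplication by an invertible matrix, and $Y_{J\setminus\{i\}}(r)$ is invariant under changes of variables. So $Y_{J\setminus\{i\}}(r)=Y_J(r)$, contradicting the minimality of $J$. ∎

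*Proof of Theorem 3.1.* Consider the map $\Phi(A)=f\circ A$ on $\mathbb C^{J\times R}$. Let $M(A)$ be the matrix with columns $A_{il}\,\partial\Phi/\partial A_{il}$, for $i\in J$ and $l\in[R]$. Its entries are homogeneous of degree $d$ in $A$, and its generic rank is $D$. Choose a $D\times D$ minor $\psi(A)$ that is not identically zero. It is homogeneous of degree $dD$.

Fix $i\in J$, and suppose that row $i$ of $A$ vanishes. The columns of $M(A)$ belonging to that row are then zero. The other columns are multiples of columns of the Jacobian of the restriction of $\Phi$ to $\mathbb C^{(J\setminus\{i\})\times R}$. By Lemma B.1, $M(A)$ has rank at most $D-c$.

Now take any $A$ and multiply its row $i$ by a variable $\lambda$. The minor becomes $\det(M_0+\lambda M_1(\lambda))$, where $M_1$ is polynomial in $\lambda$ and $\operatorname{rank}M_0\le D-c$. This determinant is divisible by $\lambda^c$. Hence every monomial of $\psi$ has degree at least $c$ in the entries of row $i$.

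This holds for every $i\in J$, so
$$c\,|J|\le dD\le d\binom{r+c+d-2}d.$$
Minimizing over $c$ gives $|J|\le K_d(r)$.

Finally, let $f$ be real and let $U$ attain $\tau_r(f)$. Since $f\circ U\in Y_{[n]}(r)=Y_J(r)$, there are complex matrices $A_m$ supported on $J$ with $f\circ A_m\to f\circ U$. The matrices $A_mU^\top$ are $|J|$-sparse, and $\|f-f\circ A_mU^\top\|\to\tau_r(f)$. ∎
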